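# The generalized quadratic estimate to all orders: sharp bias and efficient correction under local invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderes and Guinness introduced a quadratic estimate of the vector field $\theta$ in a locally invariant covariance $K(x-y,\theta(x)-\theta(y))$. They showed that it is unbiased to first order in $\theta$ and computed its second order bias. In this paper we determine its behavior to all orders, for a fixed $\theta$ and one realization on an increasingly fine grid in dimension $d$. The answer depends on a single exponent $\alpha\ge0$ of the model. If $\alpha>d/2$, no estimate is consistent. If $d/4<\alpha\le d/2$, the quadratic estimate is asymptotically normal and attains the exact minimax constant. The threshold $d/4$ is sharp, and for $\alpha=0$, which includes lensing, the estimate can be inconsistent. For sufficiently smooth $\theta$ we construct corrected estimates that are efficient throughout $0\le\alpha\le d/4$. No scalar potential or prior for $\theta$ is needed.

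## 1. Introduction

A nonstationary random field is usually observed only once, and few estimates of its nonstationarity are both fast and provably accurate. Anderes and Guinness [2] proposed a fast estimate for *locally invariant* fields, those with
$$\operatorname{cov}(Z(x),Z(y))=K\big(x-y,\theta(x)-\theta(y)\big).\tag{1}$$
It generalizes the lensing estimate of Hu and Okamoto [12]. Their main result (Claims 5–7 of [2]) gives first order unbiasedness, the variance under a stationary field, and the second order term of the bias. They argue, with simulations, that local invariance keeps the total bias small. They do not bound the remainder of the expansion, so consistency and optimality are left open.

We settle these questions for models with power law spectra. Let $\kappa$ be the highest frequency that the data resolve. Informally, a model has order $\alpha$ if a gradient in $\theta$ changes the spectrum at frequency $k$ by a relative amount $|k|^{-\alpha}$. For a Fourier coefficient of $\theta$ we prove the following.

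| Order | Quadratic estimate | Efficient estimate |
|---|---|---|
| $\alpha>d/2$ | inconsistent, like every estimate | none |
| $d/4<\alpha\le d/2$ | efficient | the quadratic estimate |
| $0<\alpha\le d/4$ | consistent, with standard error $\kappa^{\alpha-d/2}$ and sharp bias bound $\kappa^{-\alpha}$ | $\lfloor d/(2\alpha)\rfloor-1$ explicit corrections |
| $\alpha=0$ | inconsistent in general | least squares, then one recentered quadratic estimate |

The closest earlier work is in cosmology and concerns lensing. Hirata and Seljak [11] computed nonlinear bias terms and proposed likelihood iteration. Hanson et al. [10] and Lewis et al. [14] treated higher order terms after averaging over the lenses. Carron [5] explains why likelihood gradients are recentered quadratic estimates. Our last step for $\alpha=0$ uses that idea. These papers do not prove limit theorems for a fixed lens.

In statistics, consistent estimates of a warping were given by Clerc and Mallat [7] and by Anderes and Chatterjee [1]. Battagliola [3] studies the local spectrum of a warped field. Infill efficiency for stationary parametric models is developed by Castruccio [6], where the boundary $d/2$ also appears, and by Simas and Wallin [15]. Here the field is nonstationary, the parameter is infinite dimensional, and the model need not be a warping. We know of no earlier consistency or efficiency theorem for the general class (1), or for the spectral phase models of [2] beyond warping.

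Section 2 treats general locally invariant models. Its starting point is that the Taylor terms of (1) are iterated commutators, which gain regularity as in Calderón's theory [4]. We also use Kuk's iterated bias correction [13], Le Cam's one-step method and Nirenberg's difference quotients. Section 3 verifies our assumptions for spectral phase fields and proves sharpness. The longer derivations are in Appendix A.

### 1.1 Notation

Fields live on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. We write $|h|$ for the distance to $0$, $v_\ell$ for Fourier coefficients, and $\langle k\rangle=(1+|k|^2)^{1/2}$. The supremum of the operator norm of the Jacobian is $\|\nabla v\|_\infty$. Sums over $\lambda$ run over $1,2,4,\dots$.

The grid has spacing $2\pi/N$ and $n=N^d$ points. Grid frequencies lie in $\mathbb Z^d\cap(-N/2,N/2]^d$ and are added modulo $N$. A bar denotes aliasing, $\bar F(k)=\sum_{p\equiv k}F(p)$, and a star denotes complex conjugation.

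For symmetric matrices, $\langle H,H'\rangle=\operatorname{tr}HH'$, $\|H\|_F^2=\langle H,H\rangle$, and $\preceq$ is the positive semidefinite order. Constants in $\lesssim$ and $\asymp$ may depend on the model and on stated bounds for $\theta$, but not on $N$. Limits are as $N\to\infty$, and inequalities are asserted for large $N$.

## 2. Locally invariant nonstationary random fields

Let $Z$ be a mean zero Gaussian field with covariance (1), where $K$ is known and $\theta:\mathbb T\to\mathbb R^q$ satisfies $\|\nabla\theta\|_\infty\le a$. The first assumption defines the order $\alpha$.

**Assumption 1.** The Fourier coefficients of $K(\cdot,0)$ are $\asymp\langle k\rangle^{-m}$, with $m>d$. On the set $|u|\le a|h|$ we have $K=\sum_\lambda K_\lambda$, where the $K_\lambda$ are real and smooth and $K_\lambda(-h,-u)=K_\lambda(h,u)$. For some $\alpha\ge0$ and all $\mu,\mu',\gamma$, on that set,
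$$|\partial_h^\mu\partial_u^{\mu'}K_\lambda(h,u)|\le c_{\mu\mu'\gamma}\,\lambda^{d-m+|\mu|+(1-\alpha)|\mu'|}(1+\lambda|h|)^{-\gamma}.\tag{2}$$

**Assumption 2.** On the grid we observe $Z^{obs}$, the sum of $Z$ and an independent mean zero stationary Gaussian noise of known law. Put $Z^{obs}_k=n^{-1}\sum_xe^{-ik\cdot x}Z^{obs}(x)$, and let $P_k=\mathbb E|Z_k^{obs}|^2$ when $\theta=0$. There is $\kappa\to\infty$, $\kappa\le N/4$, such that $P_k\gtrsim\kappa^{-m}$ for all $k$ and $P_k\lesssim\langle k\rangle^{-m}$ for $|k|\le\kappa$.

Without noise, $\kappa\asymp N$. With white noise of fixed variance, $\kappa\asymp n^{1/m}$.

Fix a smooth even cutoff $\chi$, equal to one near $0$ and supported in $|h|<1$. For a $q\times d$ matrix $A$ with $\|A\|_{op}\le a$, define the *local spectral density*
$$f(A,k)=\int\chi(h)K(h,Ah)e^{-ik\cdot h}\,dh,\qquad k\in\mathbb R^d.$$

**Assumption 3.** The field $\theta$ belongs to the space $\mathcal V$ of real fields with $\theta_\ell\in V_\ell$. Here the $V_\ell\subset\mathbb C^q$ are known subspaces, $V_{-\ell}=V_\ell^*$ and $V_0=\{0\}$. For all large $\lambda$, uniformly in $\ell$ and $z\in V_\ell$,
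$$\sum_{\lambda\le|k|<2\lambda}\big|\partial_Af(0,k)[z\ell^T]\big|^2\gtrsim\lambda^{d-2m-2\alpha}|z|^2|\ell|^2.\tag{3}$$

Condition (3) says that the order $\alpha$ is attained. The scalar potential model $\theta_\ell=\xi_\ell\phi_\ell$ of [2] is the case $V_\ell=\mathbb C\xi_\ell$.

These assumptions hold throughout Section 2. We use
$$\Theta^r(b,B)=\{\theta\in\mathcal V:\|\nabla\theta\|_\infty\le b,\ \|\theta\|_{C^r}\le B\},\qquad \Lambda_j=\sum_{|k|\le\kappa}\langle k\rangle^{-j\alpha}.$$
Thus $\Lambda_j\asymp\kappa^{d-j\alpha}$, $\log\kappa$ or $1$ according as $j\alpha<d$, $j\alpha=d$ or $j\alpha>d$.

The target is a fixed nonzero real linear functional $\psi$ on $\mathcal V$ that depends only on the $\theta_\ell$ with $|\ell|\le L_0$. An example is $\operatorname{Re}\phi_\ell$. All other coefficients of $\theta$ are unknown as well.

Unless stated otherwise, $r$ is the least integer above $m+d+3\alpha+1$. We set
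$$L=\lceil\kappa^\delta\rceil,\qquad s=\lceil r+d+d/\delta\rceil,$$
where $\delta>0$ is sufficiently small in terms of $d,m,\alpha$. The exponent in $L^{O(1)}$ always depends on $d,m,\alpha$ alone. Let $\mathcal V_L$ consist of the fields in $\mathcal V$ with frequencies $|\ell|\le L$, and let $\theta^L$ be the Fourier truncation of $\theta$. Summing Fourier coefficients gives
$$\|v\|_{C^r}\lesssim L^{r+d}\|\nabla v\|_2\quad(v\in\mathcal V_L),\qquad\|\theta-\theta^L\|_{C^r}\lesssim\kappa^{-d}\|\theta\|_{C^s}.\tag{4}$$

### 2.1 The quadratic estimate as a projection

Let $\Sigma_\theta$ be the covariance matrix of the data. Put $Y=\Sigma_0^{-1/2}Z^{obs}$ and $S_\theta=\operatorname{cov}_\theta Y$. Write $S^{(j)}_\theta[v_1,\dots,v_j]$ for the directional derivatives of $S_\theta$, and $D_\theta v=S_\theta^{(1)}[v]$. For $\alpha\le d/2$ define
$$Q(H)=\operatorname*{argmin}_{v\in\mathcal V_L}\|H-D_0v\|_F,\qquad\hat\theta=Q(YY^T-I).$$
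The minimizer is unique by Claim 9(a).

In the Fourier basis, frequency $\ell$ of $v$ contributes only to the entries $(k+\ell,k)$ of $D_0v$. The minimization therefore separates over $\ell$. For a scalar potential it gives
$$\hat\phi_\ell=A_\ell\sum_kR_{k,\ell}^*\frac{Z^{obs}_{k+\ell}Z^{obs}_{-k}}{P_{k+\ell}P_k},\qquad A_\ell^{-1}=\sum_k\frac{|R_{k,\ell}|^2}{P_{k+\ell}P_k}.$$
Here $R_{k,\ell}=\xi_\ell\cdot(C^{(1)}_k-C^{(1)}_{k+\ell})$, and $C^{(1)}_k$ is the discrete transform of $\nabla_uK(h,0)$, set to zero at $h=0$. This is the estimate of [2] with their prior-free weights.

Let $g\in\mathcal V_{L_0}$ satisfy $\psi(v)=\langle D_0g,D_0v\rangle$ for all $v\in\mathcal V_L$. Then
$$\psi(Q(H))=\langle D_0g,H\rangle.\tag{5}$$
The variance of $\psi(\hat\theta)$ at $\theta=0$ is $V_N:=2\|D_0g\|_F^2$. For $\psi=\operatorname{Re}\phi_\ell$ it equals $A_\ell$, which is the variance formula of [2].

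### 2.2 Variance and bias to all orders

Let $W_j$ be diagonal in the Fourier basis, with entries $(1+|k|/\kappa)^{-m}\langle k\rangle^{-j\alpha}$. The next claim makes precise the cancellation proposed in [2]. At frequency $\lambda$, each derivative in $u$ costs $\lambda^{1-\alpha}$. Local invariance pairs it with an increment of size $\lambda^{-1}$.

**Claim 1 (Cancellation at every order).** *Let $j\ge1$, let $r$ be any integer with $2r>m+j\alpha$, and let $\|\nabla\theta\|_\infty\le a$. Then*
$$\pm S^{(j)}_\theta[v_1,\dots,v_j]\preceq cMW_j,\qquad M=(1+\|\theta\|_{C^r})^{2r}\prod_i\|v_i\|_{C^r},$$
*where $c$ does not depend on $N$, $\theta$ or the $v_i$.*

*Proof.* Put
$$G_\lambda(x,y)=\partial_u^jK_\lambda(x-y,\theta(x)-\theta(y))[v_1(x)-v_1(y),\dots,v_j(x)-v_j(y)].$$
The $i$th increment is $\lesssim\|v_i\|_{C^1}\lambda^{-1}(1+\lambda|x-y|)$. A derivative in $x$ or $y$ can fall on the first argument of $K_\lambda$, on the second, on an undifferentiated increment, or on a derivative of $\theta$ or $v_i$. This raises the bound by a factor $\lambda$, $\lambda^{1-\alpha}$, $\lambda$ or $1$ respectively. Derivatives in $x$ and in $y$ fall on different copies of $\theta$ and $v_i$. Hence, for $|\mu|,|\mu'|\le r$,
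$$|\partial_x^\mu\partial_y^{\mu'}G_\lambda|\lesssim M\lambda^{d-m-j\alpha+|\mu|+|\mu'|}(1+\lambda|x-y|)^{-d-1}.$$
In particular $G=\sum G_\lambda$ converges uniformly and is the $j$th derivative of (1).

Let $z$ be a real trigonometric polynomial, and put $\pi_\lambda(k)=\sum_{|\mu|\le r}(k/\lambda)^{2\mu}\asymp(1+|k|/\lambda)^{2r}$. Let $z^\mu$ have coefficients $(ik/\lambda)^\mu z_k/\pi_\lambda(k)$. Then $z=\sum_\mu(-\partial/\lambda)^\mu z^\mu$ and $\sum_\mu\|z^\mu\|_2^2=\sum_k|z_k|^2/\pi_\lambda(k)$. Integration by parts and Schur's test give
$$\Big|\iint z(x)G(x,y)z(y)\,dx\,dy\Big|\lesssim M\sum_k|z_k|^2\sum_\lambda\frac{\lambda^{-m-j\alpha}}{\pi_\lambda(k)}\lesssim M\sum_k|z_k|^2\langle k\rangle^{-m-j\alpha}.$$

So the continuous kernels $cM\sum_p\langle p\rangle^{-m-j\alpha}e^{ip\cdot(x-y)}\pm G(x,y)$ are positive semidefinite, and so are their restrictions to the grid. To finish, use $\sum_{p\equiv k}\langle p\rangle^{-m-j\alpha}\lesssim\langle k\rangle^{-m-j\alpha}$ and $P_k\gtrsim\langle k\rangle^{-m}+\kappa^{-m}$. ∎

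The entire bias is described by the nonlinear part of the local spectrum,
$$\varrho(A,k)=f(A,k)-f(0,k)-\partial_Af(0,k)[A].$$

**Claim 2 (Bias and variance at a fixed $\theta$).** *Let $0\le\alpha\le d/2$, and let $r$ be any integer with $2r>m+2\alpha$. The following hold uniformly over $\Theta^r(a,B)$.*

*(i) The total bias satisfies*
$$|\mathbb E\psi(\hat\theta)-\psi(\theta)|\lesssim\|\theta\|_{C^r}^2\Lambda_3/\Lambda_2+\|\theta\|_{C^r}N^{-r}.$$

*(ii) We have $\operatorname{var}\psi(\hat\theta)\lesssim V_N\asymp1/\Lambda_2$. If $\alpha>0$, the variance is $(1+o(1))V_N$ and $V_N^{-1/2}(\psi(\hat\theta)-\mathbb E\psi(\hat\theta))\Rightarrow\mathcal N(0,1)$.*

*(iii) For a scalar potential, a fixed $\ell\ne0$ with $\xi_\ell\ne0$, and $r>m+2\alpha+1$,*
$$\mathbb E\hat\phi_\ell-\phi_\ell=A_\ell\sum_k\frac{R_{k,\ell}^*}{P_{k+\ell}P_k}\int e^{-i\ell\cdot x}\bar\varrho(\nabla\theta(x),k)\,dx+O\Big(\Lambda_2^{-1}\sum_{|k|\le\kappa}\langle k\rangle^{-3\alpha-1}\Big).\tag{6}$$

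The bound in (i) tends to zero when $\alpha>0$, and is $o(V_N^{1/2})$ when $\alpha>d/4$. The constant $B$ is arbitrary.

### 2.3 Efficient estimates

Suppose first that $0<\alpha\le d/2$. Put $J=\lfloor d/(2\alpha)\rfloor$ and define
$$\mathcal B(v)=\sum_{j=2}^J\frac1{j!}Q\big(S_0^{(j)}[v,\dots,v]\big),\qquad\theta^{[0]}=\hat\theta,\qquad\theta^{[t+1]}=\hat\theta-\mathcal B(\theta^{[t]}).$$
The corrected estimate is $\check\theta=\theta^{[J-1]}$. For $J=1$ it is $\hat\theta$. For $J=2$ it subtracts the second order bias of [2], evaluated at $\hat\theta$.

The polynomial $\mathcal B$ has $O(L^{d(J+1)})=o(n)$ coefficients, and they do not depend on the data. Once they are tabulated, $\check\theta$ has the same $O(n\log n)$ cost as $\hat\theta$.

**Claim 3 (Efficiency for positive order).** *Let $0<\alpha\le d/2$. Uniformly over $\Theta^s(a,B)$,*
$$\mathbb E\big(\psi(\check\theta)-\psi(\theta)\big)^2=(1+o(1))V_N,\qquad V_N^{-1/2}\big(\psi(\check\theta)-\psi(\theta)\big)\Rightarrow\mathcal N(0,1).$$
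*If $\alpha>d/4$, then $s$ may be replaced by any integer above $m/2+\alpha$.*

When $\alpha=0$ the Taylor terms do not shrink with $\kappa$, and we need a nonlinear form of (3). Call $b\in(0,a]$ an *identifying radius* if, for all large $\lambda$ and all $C^1$ fields $\theta,\theta'\in\mathcal V$ with gradients bounded by $b$,
$$\sum_{\lambda\le|k|<2\lambda}\|f(\nabla\theta,k)-f(\nabla\theta',k)\|_2^2\gtrsim\lambda^{d-2m}\|\nabla\theta-\nabla\theta'\|_2^2.\tag{7}$$

Every small $b$ is identifying. Indeed, by Claim 8(a), $f(A,k)-f(A',k)$ differs from $\partial_Af(0,k)[A-A']$ by $O(b|A-A'|\langle k\rangle^{-m})$. Parseval's identity and (3) bound the linear part from below. Claim 6 gives an explicit large radius for phase models.

Given an identifying radius $b$, define
$$\tilde\theta\in\operatorname*{argmin}_{v\in\mathcal V_L,\ \|\nabla v\|_\infty\le b}\|YY^T-S_v\|_F,\qquad\Omega_\vartheta=(S_\vartheta+L^{-1}I)^{-1},$$
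$$\check\theta=\tilde\theta+\operatorname*{argmin}_{v\in\mathcal V_L}\big\|\Omega_{\tilde\theta}^{1/2}(YY^T-S_{\tilde\theta}-D_{\tilde\theta}v)\Omega_{\tilde\theta}^{1/2}\big\|_F.$$

Call $\theta$ *regular* if $S_\theta\succeq c_0I$ for some $c_0>0$ and all large $N$. By Claim 1, regularity is an open condition in $C^r$, and it holds near $0$. At a regular $\theta$, the Cramér–Rao bound for the directions $\mathcal V_L$ is
$$V_N(\theta)=2\sup_{0\ne v\in\mathcal V_L}\frac{\psi(v)^2}{\mathcal I_\theta(v,v)},\qquad\mathcal I_\theta(v,v')=\operatorname{tr}\big(S_\theta^{-1}(D_\theta v)S_\theta^{-1}(D_\theta v')\big).$$

**Claim 4 (Efficiency for order zero).** *Let $\alpha=0$, let $b$ be identifying, and let $b'<b$. Then $\psi(\check\theta)-\psi(\theta)=O_P(\kappa^{-d/2})$ uniformly over $\Theta^s(b',B)$. For each $c_0>0$, uniformly over the $\theta$ in this set with $S_\theta\succeq c_0I$,*
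$$V_N(\theta)\asymp\kappa^{-d},\qquad V_N(\theta)^{-1/2}\big(\psi(\check\theta)-\psi(\theta)\big)\Rightarrow\mathcal N(0,1).$$

### 2.4 Lower bounds

**Claim 5 (No estimate does better).** *(i) If $\alpha>d/2$, no estimate of $\psi(\theta)$ is consistent at all small trigonometric polynomials $\theta\in\mathcal V$.*

*(ii) Let $\theta\in\Theta^s(b',B)$ be regular. If $0<\alpha\le d/2$, take $b'<a$ and $V=V_N$. If $\alpha=0$, take $b'$ as in Claim 4 and $V=V_N(\theta)$. For every small $\epsilon>0$ and every continuous nondecreasing loss $\mathcal L\ge0$,*
$$\liminf_{N\to\infty}\ \inf_T\ \sup_{\theta'\in\mathcal V,\ \|\theta'-\theta\|_{C^s}\le\epsilon}\mathbb E_{\theta'}\mathcal L\big(V^{-1/2}|T-\psi(\theta')|\big)\ge\mathbb E\mathcal L(|\mathcal N(0,1)|).$$

For $0<\alpha\le d/2$, take $\theta=0$ and combine this with Claim 3. The minimax mean squared error over $\Theta^s(a,B)$ is then $(1+o(1))V_N$. For $\alpha=0$, equation (15) below gives $V_N(\theta')/V_N(\theta)=1+O(\epsilon)$. So Claim 4 attains the bound for bounded losses as $\epsilon\to0$.

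## 3. Nonstationary spectral phase model

The periodic spectral phase model of [2] has $q=d$ and
$$K(h,u)=\sum_{p\in\mathbb Z^d}C_p\,e^{i(p\cdot h+u\cdot\eta_p)},$$
with $C$ even and $\eta$ odd. We suppose that both are smooth on $\mathbb R^d$ and that, for some $m>d$ and $\alpha\ge0$,
$$C_p\asymp\langle p\rangle^{-m},\qquad|\partial^\mu C_p|\lesssim\langle p\rangle^{-m-|\mu|},\qquad|\partial^\mu\eta_p|\lesssim\langle p\rangle^{1-\alpha-|\mu|}.\tag{8}$$
Call the model *asymptotically isotropic* if, after rescaling the data, there is $\beta\ne0$ with
$$|p|^mC_p\to1,\qquad|p|^{\alpha-1}\eta_p-\beta p/|p|\to0\qquad(|p|\to\infty).$$

An example is $\eta_p=\beta p\langle p\rangle^{-\alpha}$, and lensing is $\eta_p=p$. For $\alpha<1$ the phases $\theta(x)\cdot\eta_p$ are unbounded in $p$, so the individual high frequency waves are not close to linear in $\theta$.

### 3.1 Local spectral densities at high frequency

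**Claim 6 (Phase models satisfy the assumptions).** *(i) Under (8), Assumption 1 holds whenever $a\limsup_{|p|\to\infty}\|\nabla\eta_p\|_{op}<1$. In particular it holds for every $a$ if $\alpha>0$.*

*(ii) If the model is asymptotically isotropic, (3) holds for every choice of the $V_\ell$, including $V_\ell=\mathbb C^d$.*

*(iii) If also $\alpha=0$, every $a<1/|\beta|$ is allowed in (i) and is an identifying radius. If $\eta_p=\beta p$, every $\theta\in C^r$ with $|\beta|\|\nabla\theta\|_\infty<1$ is regular.*

*Proof.* (i) Define $K_\lambda$ by inserting an even smooth dyadic partition of unity into the sum over $p$. For any bounded range of $\lambda$, (2) is immediate.

For large $\lambda$, Poisson summation writes a derivative of $K_\lambda$ as a sum of integrals indexed by $y\in h+2\pi\mathbb Z^d$. Substitute $p=\lambda p'$. The amplitude is $\lambda^{d-m+|\mu|+(1-\alpha)|\mu'|}$ times a function with bounded derivatives, supported in a fixed annulus. The phase is $\lambda y\cdot p'+u\cdot\eta_{\lambda p'}$. Since $|u|\le a|y|$, its gradient is $\gtrsim\lambda|y|$ and all its derivatives are $\lesssim\lambda|y|$. Integration by parts gains any power of $(1+\lambda|y|)^{-1}$. Summing over $y$ gives (2).

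(ii) We first find the scaling limit of $f$; in this step $\lambda$ may be any large real number. We have $f(A,k)=\sum_pC_p\hat\chi(k-p-A^T\eta_p)$. So for $\zeta\in C_c^\infty(\mathbb R^d\setminus0)$,
$$\int\zeta(y)\lambda^mf(A,\lambda y)\,dy=\lambda^{m-d}\sum_pC_p\,\zeta_\lambda\Big(\frac{p+A^T\eta_p}\lambda\Big),\qquad\zeta_\lambda(y)=\int\zeta(y+k/\lambda)\hat\chi(k)\,dk.$$
Since $\chi=1$ near $0$, every Schwartz seminorm of $\zeta_\lambda-\zeta$ decays faster than any power of $\lambda$. Also $|p+A^T\eta_p|\asymp|p|$ for large $p$.

Differentiate $j$ times in $A$ in a direction $E$, and multiply by $\lambda^{j\alpha}$. The result is a Riemann sum converging to
$$\beta^j\int|y|^{-m-j\alpha}\,\nabla^j\zeta\big(y+1_{\{\alpha=0\}}\beta A^Ty\big)[E^Ty,\dots,E^Ty]\,dy.$$
By Claim 8(a), the functions $\lambda^{m+j\alpha}\partial_A^jf(A,\lambda y)$ are bounded and equicontinuous in $(A,y)$, locally in $y\ne0$. They therefore converge locally uniformly.

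To identify the limits, put $\omega=y/|y|$, $m_j=m+j\alpha$ and $E_1=e_1e_1^T$. Integration by parts gives
$$\lambda^{m_1}\partial_Af(0,\lambda y)[E]\to\beta|y|^{-m_1}\big(m_1\omega^TE\omega-\operatorname{tr}E\big),\tag{9}$$
$$\lambda^{m_2}\partial_A^2f(0,\lambda y)[E_1,E_1]\to\beta^2|y|^{-m_2}\Pi(\omega),\qquad\Pi(\omega)=2-5m_2\omega_1^2+m_2(m_2+2)\omega_1^4.\tag{10}$$
If $\alpha=0$ and $F=I+\beta A$, a change of variables gives, together with derivatives in $A$,
$$\lambda^mf(A,\lambda y)\to(\det F)^{-1}|F^{-T}y|^{-m}.\tag{11}$$

Since $m_1>d$, the limit (9) vanishes identically only if $E+E^T=0$. For $E=z\ell^T$ we have $\|E+E^T\|_F^2\ge2|z|^2|\ell|^2$. Riemann summation over $1\le|y|<2$ proves (3).

(iii) By (8) and the Arzelà–Ascoli theorem, $\nabla\eta_p\to\beta I$, so (i) allows every $a<1/|\beta|$.

Put $G=F^TF$. Raising the limit (11) to the power $-2/m$ gives the quadratic form with matrix $(\det G)^{1/m}G^{-1}$. Since $m\ne d$, $G$ is a smooth function of this matrix. Thus, uniformly over $A,A'$ of norm at most $a$,
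$$\lambda^{2m-d}\sum_{\lambda\le|k|<2\lambda}|f(A,k)-f(A',k)|^2\ge c|G-G'|^2-o(1)|A-A'|^2.$$
It remains to show that $\|G-G'\|_2\gtrsim\|\nabla\theta-\nabla\theta'\|_2$ when $A=\nabla\theta$ and $A'=\nabla\theta'$. This is immediate for $d=1$.

For $d\ge2$ we use the rigidity theorem [9, Theorem 3.1], as in the nonlinear Korn inequalities of [8]. It states that every $H^1$ map $\Psi$ from a cube to $\mathbb R^d$ has a rotation $O$ with $\|\nabla\Psi-O\|_2\le c\|\operatorname{dist}(\nabla\Psi,SO(d))\|_2$. Apply it to
$$\Psi=(\mathrm{id}+\beta\theta')\circ(\mathrm{id}+\beta\theta)^{-1}.$$
The mean of $\nabla\Psi$ is $I$ by periodicity, so $O$ may be replaced by $I$. After a change of variables with Jacobian bounded above and below, $\nabla\Psi$ becomes $F'F^{-1}$. Its determinant is positive, so its distance from $SO(d)$ is at most $|F^{-T}(G'-G)F^{-1}|$. This proves (7).

Finally let $\eta_p=\beta p$. Then $\operatorname{var}\sum_xc_xZ(x)$ is comparable to the squared $H^{-m/2}$ norm of $\sum_xc_x\delta_{x+\beta\theta(x)}$. Composition with a $C^r$ diffeomorphism is an isomorphism of $H^{m/2}$. By duality this variance is comparable to its value at $\theta=0$, which gives regularity. ∎

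### 3.2 Sharpness of the bias bound

Write $\operatorname{av}$ for the average over the unit sphere.

**Claim 7 (The thresholds are sharp).** *Consider an asymptotically isotropic model with $\theta=\nabla\phi$, observed in white noise of fixed variance $\sigma^2>0$. Take $\kappa=(n/\sigma^2)^{1/m}$.*

*(i) Let $\alpha=0$, $\theta\in C^r$ and $|\beta|\|\nabla\theta\|_\infty<1$. Fix $\ell\ne0$ and put $h_\ell(\omega)=m(\omega\cdot\ell)^2/|\ell|^2-1$. Then, in mean square,*
$$\hat\phi_\ell\to-\frac1{\beta|\ell|^2}\int e^{-i\ell\cdot x}\,\frac{\operatorname{av}\big[h_\ell(\omega)|F(x)^{-1}\omega|^{-m}\big]}{\det F(x)\ \operatorname{av}[h_\ell^2]}\,dx,\qquad F=I+\beta\nabla^2\phi.$$

*In the remaining parts let $m\ge d+2$, $\psi=\operatorname{Re}\phi_{2e_1}$ and $\theta^\circ=e_1\sin x_1$.*

*(ii) If $0\le\alpha<d/3$, then for every small fixed $\epsilon>0$ the bias of $\psi(\hat\theta)$ at $\epsilon\theta^\circ$ has exact order $\kappa^{-\alpha}$. So the quadratic estimate is inconsistent for $\alpha=0$ and inefficient for all $\alpha\le d/4$.*

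*(iii) Let $0\le\alpha<d/4$. Let $T_N$ be any polynomials of degree at most two in the data with $\mathbb E_0T_N^2\le(1+o(1))V_N$. Then there are arbitrarily small trigonometric polynomials $\theta$ with $\limsup\kappa^\alpha|\mathbb E_\theta T_N-\psi(\theta)|>0$.*

Part (iii) shows that reweighting cannot replace the corrections of Section 2.3. A quadratic statistic that is efficient at $0$ misses even the optimal rate at nearby points.

*Proof.* (i) Here $\kappa=o(N)$, so aliased terms vanish after scaling $k=\kappa y$, and $\kappa^mP_k\to|y|^{-m}+1$. By Claim 8(b), $\kappa^{m_1}R_{k,\ell}$ tends to (9) with $E=-\ell\ell^T$.

After scaling, the summands of $A_\ell^{-1}$ and of (6) are dominated by $|y|^{-j\alpha}(1+|y|)^{-2m}$, with $j=2$ and $j=3$ respectively. Both sums therefore converge to integrals when $3\alpha<d$. For $\alpha=0$, insert (11). The radial integrals cancel, the constant term of $\varrho$ contributes nothing, and its linear term contributes $-\phi_\ell$. The variance tends to zero by Claim 2(ii).

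(ii) The proof of (6) also applies to $S_0^{(2)}[\theta^\circ,\theta^\circ]$, with $\varrho$ replaced by $\cos^2x_1\,\partial_A^2f(0,k)[E_1,E_1]$. By (9) and (10),
$$\kappa^\alpha\big\langle D_0g,S_0^{(2)}[\theta^\circ,\theta^\circ]\big\rangle\to-\frac\beta{16}\,\frac{\operatorname{av}[(m_1\omega_1^2-1)\Pi]}{\operatorname{av}[(m_1\omega_1^2-1)^2]}\,\frac{\int_0^\infty t^{d-1-3\alpha}(1+t^m)^{-2}dt}{\int_0^\infty t^{d-1-2\alpha}(1+t^m)^{-2}dt}.\tag{12}$$

The averages of $\omega_1^2,\omega_1^4,\omega_1^6$ are $\frac1d$, $\frac3{d(d+2)}$ and $\frac{15}{d(d+2)(d+4)}$. With $z=m_2-d-2\ge0$ this gives
$$d(d+2)\operatorname{av}\Pi=2(d+2)+(d+8)z+3z^2,$$
$$d(d+2)\,m_1\operatorname{av}[\omega_1^2\Pi]=m_1\Big(2(d+2)+\frac{15m_2z}{d+4}\Big)\ge2(d+2)^2+9(d+2+z)z.$$
The second quantity exceeds the first, so the limit (12) is nonzero.

We have $\psi(\theta^\circ)=0$. By Taylor's theorem, Claim 1 and (13) below, the bias at $\epsilon\theta^\circ$ is
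$$\tfrac12\epsilon^2\big\langle D_0g,S_0^{(2)}[\theta^\circ,\theta^\circ]\big\rangle+O(\epsilon^3\Lambda_4/\Lambda_2).$$
Since $\Lambda_4/\Lambda_2\le\Lambda_3/\Lambda_2\asymp\kappa^{-\alpha}$, the first term dominates for small $\epsilon$.

(iii) Write $T_N=c_N+\text{(linear term)}+\langle H,YY^T-I\rangle$. The hypothesis gives $c_N\to0$ and $\|H\|_F\le(1+o(1))\|D_0g\|_F$. Taylor terms and remainders of order at least two have Frobenius norm $O(\Lambda_4^{1/2})$, and $\|D_0g\|_F\Lambda_4^{1/2}\asymp\kappa^{-\alpha}$.

Suppose the bias is $o(\kappa^{-\alpha})$ at every small trigonometric polynomial. Let $v=\nabla\cos2x_1$. Expanding the mean at $\epsilon v$ gives $\langle H,D_0v\rangle=\psi(v)+O(\epsilon)+o(1)$ for every small $\epsilon$. Hence $\langle H,D_0v\rangle\to\psi(v)$. As $g$ is a multiple of $v$, we get $\langle H,D_0g\rangle=(1+o(1))\|D_0g\|_F^2$, and so $\|H-D_0g\|_F=o(\|D_0g\|_F)$.

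The second difference of the means at $-\epsilon\theta^\circ,0,\epsilon\theta^\circ$ now gives
$$\kappa^\alpha\big\langle D_0g,S_0^{(2)}[\theta^\circ,\theta^\circ]\big\rangle=O(\epsilon)+o(1).$$
For small $\epsilon$ this contradicts (12). ∎

### 3.3 Optimal transport between Matérn spectra

In [2], $\eta$ is built from two Matérn densities of equal mass, with parameters $(\nu,\rho)\ne(\tilde\nu,\tilde\rho)$. It is $\eta_p=t_0^{-1}(T(|p|)p/|p|-p)$, where $T$ is the monotone map between their radial laws. Both simulated phase models in [2] have $\tilde\nu>\nu>1$.

**Corollary 1.** *Let $\tilde\nu\ge\nu>1$. The model satisfies (8) with $m=2\nu+d$ and $\alpha=0$. It is asymptotically isotropic, with $\beta=-1/t_0$ if $\tilde\nu>\nu$ and $\beta=(\rho/\tilde\rho-1)/t_0$ if $\tilde\nu=\nu$.*

*Consequently, in white noise the quadratic estimate is inconsistent at some arbitrarily small gradient fields. In contrast, with or without noise, Claim 4 applies to every mean zero $\theta\in C^s$ with $\|\nabla\theta\|_\infty<1/|\beta|$.*

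*Proof.* If $\tilde\nu=\nu$, then $T(t)=t\rho/\tilde\rho$. In general, the two radial tail probabilities are $t^{-2\nu}U(t^{-2})$ and $t^{-2\tilde\nu}\tilde U(t^{-2})$, with $U,\tilde U$ analytic and positive near $0$. Let $\Psi$ be the local inverse of $y\mapsto y\tilde U(y)^{1/\tilde\nu}$. Equating the tails gives
$$T(t)^{-2}=\Psi\big(t^{-2\nu/\tilde\nu}U(t^{-2})^{1/\tilde\nu}\big).$$
So the $j$th derivative of $T$ is $O(t^{\nu/\tilde\nu-j})$ at infinity. Only lattice values of $\eta$ enter the model, so we may smooth $\eta$ on $|p|<1$. Now apply Claims 6 and 7. ∎

## 4. Discussion

Local invariance gains one power of frequency at every order of the expansion. That is enough to make the quadratic estimate consistent when $0<\alpha\le d/2$, and efficient when also $\alpha>d/4$. For lensing and the Matérn transport models the gain exactly balances the growth of the phase. A bias then persists at every resolution, and a nonlinear estimate removes it. The scalar potential assumption, whose removal is raised in [2], turns out to be unnecessary.

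The results have limits. As in [2], the domain is periodic, and $K$ and the noise law are known. The smoothness $s$ required for $\alpha\le d/4$ is finite but not optimized. For $\alpha=0$ we prove the efficient constant only at regular $\theta$, and we make no claim about computing time. Superlinear phases, such as Matérn transport with $\tilde\nu<\nu$, are not covered.

## Appendix A. Detailed derivations

### A.1 Matrix and Gaussian inequalities

Suppose $\pm H\preceq W_i$ and $\pm H'\preceq W_j$. Then
$$\|H\|_{op}\le1,\qquad|\langle H,H'\rangle|\lesssim\Lambda_{i+j},\qquad\|HH'\|_F^2\lesssim\Lambda_4\ \text{ if }i=j=1.\tag{13}$$
For the second bound, add the nonnegative numbers $\langle W_i-H,W_j\pm H'\rangle$ and $\langle W_i+H,W_j\mp H'\rangle$. This gives $|\langle H,H'\rangle|\le\operatorname{tr}W_iW_j\lesssim\Lambda_{i+j}$. For the third, write $H=W_1^{1/2}XW_1^{1/2}$ with $\|X\|_{op}\le1$, and likewise for $H'$. Hölder's inequality for Schatten norms gives $\|HH'\|_F^2\le\operatorname{tr}W_1^4$.

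Let $\Xi=YY^T-S_\theta$, where $\theta$ is the true field. By Claim 1, $\|S_\theta\|_{op}\lesssim1$. The variable $\langle H,\Xi\rangle$ is a sum of independent centered $\chi_1^2$ variables, weighted by the eigenvalues of $X=S_\theta^{1/2}HS_\theta^{1/2}$. So it has variance $2\|X\|_F^2$ and subexponential norm $\lesssim\|H\|_F$. After standardization it is asymptotically normal if $\|X\|_{op}=o(\|X\|_F)$.

We also use chaining. Let $z$ range over a set of diameter $\Delta$ in a normed space of dimension $p$, and let $z\mapsto H(z)$ have Lipschitz constant $\mathrm{Lip}$ in Frobenius norm. The entropy bound for subexponential increments [16, Theorem 2.2.4] gives, for any $z_0$ in the set,
$$\mathbb E\sup_z|\langle H(z),\Xi\rangle|\lesssim\|H(z_0)\|_F+p\,\Delta\,\mathrm{Lip}.\tag{14}$$

### A.2 Local spectra and Frobenius norms

**Claim 8 (Local spectra).** *(a) For all $j\ge0$ and $\mu$, $|\partial_k^\mu\partial_A^jf(A,k)|\lesssim\langle k\rangle^{-m-j\alpha-|\mu|}$.*

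*(b) In the setting of Claim 1, let $r>m+j\alpha+1$. The Fourier entry $(k+\ell,k)$ of $S_\theta^{(j)}[v_1,\dots,v_j]$ is*
$$(P_{k+\ell}P_k)^{-1/2}\,n^{-1}\sum_xe^{-i\ell\cdot x}\bar\sigma(x,k),$$
*where*
$$\sigma(x,p)=\partial_A^jf(\nabla\theta(x),p)[\nabla v_1(x),\dots,\nabla v_j(x)]+O\big(M\langle p\rangle^{-m-j\alpha-1}\big).$$

*Proof.* Say that a family of functions of $h$, indexed by $\lambda$, has *type* $t$ if its derivatives of order $i\le r$ are $O(\lambda^{d-t+i}(1+\lambda|h|)^{-d-1})$. The Fourier transforms are then $O(\lambda^{-t}(1+|p|/\lambda)^{-r})$. Their sum over $\lambda$ is $O(\langle p\rangle^{-t})$ if $0<t<r$.

By (2), $h^\mu\chi(h)\partial_A^j[K_\lambda(h,Ah)]$ has type $m+j\alpha+|\mu|$, with $r$ as large as we like. This proves (a).

For (b), take $G$ from the proof of Claim 1 and put $\sigma(x,p)=\int G(x,x-h)e^{-ip\cdot h}dh$. For $|h|<1$ and $0\le\tau\le1$ let
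$$\theta^\tau(h)=(1-\tau)\nabla\theta(x)h+\tau\big(\theta(x)-\theta(x-h)\big),$$
and define $v_i^\tau$ in the same way. Then $|\theta^\tau(h)|\le a|h|$.

The functions $\partial_\tau\theta^\tau$ and $\partial_\tau v_i^\tau$ vanish to second order at $h=0$. So their derivatives of order $i$ are $O(\lambda^{i-2}(1+\lambda|h|)^2)$, times the corresponding $C^r$ norm. Counting factors as in Claim 1 shows that
$$M^{-1}\partial_\tau\big\{\chi\,\partial_u^jK_\lambda(h,\theta^\tau)[v_1^\tau,\dots,v_j^\tau]\big\}$$
has type $m+j\alpha+1$. So does $M^{-1}(1-\chi)G_\lambda(x,x-h)$, since $|h|\gtrsim1$ on its support. Integrating in $\tau$ proves the expansion of $\sigma$.

The series $G(x,y)=\sum_p\sigma(x,p)e^{ip\cdot(x-y)}$ therefore converges absolutely. Summing it over the grid gives the formula for the entries. ∎

**Claim 9 (Frobenius norms).** *Let $v\in\mathcal V_L$. Let $\vartheta\in\mathcal V$ satisfy $\|\nabla\vartheta\|_\infty\le a$ and $\|\vartheta\|_{C^r}\lesssim L^{r+d}$. The constants below do not depend on $L$.*

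*(a) If $\alpha\le d/2$, then $\|D_0v\|_F\gtrsim\Lambda_2^{1/2}\|\nabla v\|_2$.*

*(b) Let $\alpha=0$ and let $b$ be identifying. If $\vartheta$ and $\vartheta+v$ have gradients bounded by $b$, then $\|S_{\vartheta+v}-S_\vartheta\|_F\gtrsim\kappa^{d/2}\|\nabla v\|_2$. If $\|\nabla\vartheta\|_\infty<b$, the same bound holds for $D_\vartheta v$.*

*(c) If $\alpha=0$, then $\|D_\vartheta v\|_F\lesssim\kappa^{d/2}\|\nabla v\|_2$ and $\|S_\vartheta^{(2)}[v,v']\|_F\lesssim\kappa^{d/2}\|\nabla v\|_2\|v'\|_{C^r}$.*

*Proof.* We use two facts about a Lipschitz function $F$. Its root mean square over the grid differs from $\|F\|_2$ by $O(\mathrm{Lip}(F)/N)$. Its discrete Fourier coefficients with $|\ell|>\lambda/2$ have Euclidean norm $O(\mathrm{Lip}(F)/\lambda)$, by Parseval's identity for nearest neighbor differences.

For (a), put $F_k=\partial_Af(0,k)[\nabla v]$. For (b), put $F_k=f(\nabla\vartheta+\nabla v,k)-f(\nabla\vartheta,k)$, and write $S_{\vartheta+v}-S_\vartheta=\int_0^1D_{\vartheta+tv}v\,dt$. In both cases Claim 8 applies with $M\lesssim L^{O(1)}\|\nabla v\|_2$. For $\lambda\le|k|<2\lambda$ and $3\lambda\le\kappa$ it gives
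$$\bar\sigma(x,k)=F_k(x)+O\big(N^{-m-\alpha}|\nabla v(x)|+M\lambda^{-m-\alpha-1}\big),\qquad\mathrm{Lip}(F_k)\lesssim M\lambda^{-m-\alpha}.$$

Keep only the entries $(k+\ell,k)$ with $k$ in this annulus and $|\ell|\le\lambda/2$. For them $P_k$ and $P_{k+\ell}$ are $\lesssim\lambda^{-m}$. By Parseval's identity and (3) or (7), their Euclidean norm is at least
$$\lambda^{d/2-\alpha}\Big(c-c'(\lambda/N)^m-c'L^{O(1)}/\lambda\Big)\|\nabla v\|_2.$$
The bracket exceeds $c/2$ for $\kappa^{1/2}\le\lambda\le\epsilon\kappa$, if $\epsilon$ and $\delta$ are small. The sum of $\lambda^{d-2\alpha}$ over this range is $\gtrsim\Lambda_2$. This proves (a) and the first part of (b). The second part follows on replacing $v$ by $tv$ and letting $t\to0$.

For (c), use the symmetry of the matrix and $2/(P_kP_{k'})\le P_k^{-2}+P_{k'}^{-2}$. With Claim 8 these give
$$\|S_\vartheta^{(j)}[v_1,\dots,v_j]\|_F^2\le\sum_kP_k^{-2}\,n^{-1}\sum_x|\bar\sigma(x,k)|^2\lesssim\kappa^d\Big\|\prod_i|\nabla v_i|\Big\|_2^2+\kappa^{d-1}M^2.$$
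By (4), the last term is within the stated bounds when $\delta$ is small. ∎

### A.3 Proof of Claim 2

By Claims 1 and 9(a), $\|D_0v\|_F^2\asymp\Lambda_2\|\nabla v\|_2^2$ on the fixed space $\mathcal V_{L_0}$. Hence $V_N\asymp1/\Lambda_2$, every fixed norm of $g$ is $\asymp1/\Lambda_2$, and $\pm D_0g\preceq cW_1/\Lambda_2$.

(i) By (5) and Taylor's theorem,
$$\mathbb E\psi(\hat\theta)=\langle D_0g,D_0\theta\rangle+\int_0^1(1-t)\big\langle D_0g,S_{t\theta}^{(2)}[\theta,\theta]\big\rangle\,dt.$$
The first term involves only the discrete Fourier coefficients of $\theta$ with $|\ell|\le L_0$. Grid averages are exact for trigonometric polynomials of degree below $N$. So, by Jackson's approximation theorem, these coefficients equal $\theta_\ell+O(N^{-r}\|\theta\|_{C^r})$. The first term is therefore $\psi(\theta)+O(N^{-r}\|\theta\|_{C^r})$. The second is $O(\|\theta\|_{C^r}^2\Lambda_3/\Lambda_2)$ by Claim 1 and (13).

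(ii) The centered estimate is $\langle D_0g,\Xi\rangle$, whose variance is $\lesssim V_N$. Now let $\alpha>0$, so that $\Lambda_4/\Lambda_2\to0$. Since $\pm(S_\theta-I)\preceq cW_1$, (13) gives
$$\|(S_\theta-I)D_0g\|_F\lesssim\Lambda_4^{1/2}/\Lambda_2=o(V_N^{1/2}).$$
So the variance $2\operatorname{tr}\big((S_\theta D_0g)^2\big)$ is $(1+o(1))V_N$. Normality follows from $\|D_0g\|_{op}\lesssim1/\Lambda_2=o(V_N^{1/2})$.

(iii) Insert Claim 8(b), with $j=2$, into the integral in (i). Its main term integrates to $\varrho$. The error in $\bar\sigma$, and the error from replacing the grid average by an integral, are both $O(\langle k\rangle^{-m-2\alpha-1})$. Also
$$A_\ell\asymp1/\Lambda_2,\qquad|R_{k,\ell}|\lesssim\langle k\rangle^{-m-\alpha},\qquad(P_{k+\ell}P_k)^{-1}\lesssim\langle k\rangle^{2m}(1+|k|/\kappa)^{-2m}.$$
Summing over $k$ gives (6). The term $N^{-r}\lesssim1/\Lambda_2$ is absorbed in its remainder. ∎

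### A.4 Proof of Claim 3

If $\alpha>d/4$, then $\check\theta=\hat\theta$ and $\Lambda_3=o(\Lambda_2^{1/2})$, so Claim 2 suffices. Assume $\alpha\le d/4$.

Expand $S_\theta-I$ to order $J$. The remainder $H$ satisfies $\pm H\preceq cW_{J+1}$. Since $(J+1)\alpha>d/2$, (13) gives
$$\|H\|_F\lesssim1,\qquad|\langle D_0g,H\rangle|\lesssim\Lambda_{J+2}/\Lambda_2=o(V_N^{1/2}).$$
Replace $\theta$ by $\theta^L$ in the polynomial terms. By (4), this adds an error $H'$ with $\|H'\|_F\lesssim\Lambda_2^{1/2}\kappa^{-d}\to0$. Thus
$$\hat\theta=\theta^L+\mathcal B(\theta^L)+\zeta,\qquad\zeta=Q(\Xi+H+H'),\qquad\psi(\zeta)=\langle D_0g,\Xi\rangle+o(V_N^{1/2}).$$

Put $|v|_*=\|D_0v\|_F$. The map $D_0Q$ is an orthogonal projection of rank $O(L^d)$. So $|Q(X)|_*\le\|X\|_F$, and $|\zeta|_*$ is $O(L^{d/2})$ in $p$th mean for every $p$.

Let $\varepsilon=L^{r+d}(\Lambda_4/\Lambda_2)^{1/2}$, which is $\lesssim L^{O(1)}\kappa^{-\alpha}$. By (4) and Claim 9(a), $\|v\|_{C^r}\lesssim\varepsilon\Lambda_4^{-1/2}|v|_*$ on $\mathcal V_L$. Multilinearity, Claim 1 and (13) then give
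$$|\mathcal B(\theta^L+v)-\mathcal B(\theta^L)|_*\lesssim\varepsilon|v|_*\big(1+\varepsilon\Lambda_4^{-1/2}|v|_*\big)^{J-1}.$$

Put $\Delta_t=|\theta^{[t]}-\theta^L-\zeta|_*$. Then $\Delta_0\lesssim\Lambda_4^{1/2}$ and $\Delta_{t+1}=|\mathcal B(\theta^{[t]})-\mathcal B(\theta^L)|_*$. We show by induction that, for every $p$,
$$(\mathbb E\Delta_t^p)^{1/p}\lesssim\varepsilon^t\Lambda_4^{1/2}+\varepsilon L^{d/2}.$$
Take $v=\theta^{[t]}-\theta^L$, so that $|v|_*\le\Delta_t+|\zeta|_*$. Since $\varepsilon L^{d/2}\to0$ and $\Lambda_4\ge1$, the factor $1+\varepsilon\Lambda_4^{-1/2}|v|_*$ has bounded moments of every order. Hölder's inequality completes the step.

At $t=J-1$ the bound is $\lesssim L^{O(1)}(\kappa^{d/2-(J+1)\alpha}+\kappa^{-\alpha})$, which tends to zero for small $\delta$. Since $|\psi(v)|\le V_N^{1/2}|v|_*$ on $\mathcal V_L$, we get
$$\psi(\check\theta)-\psi(\theta)=\langle D_0g,\Xi\rangle+o(V_N^{1/2})$$
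in mean square. Claim 2(ii) finishes the proof. ∎

### A.5 Proof of Claim 4

*The least squares step.* By (4), $\theta^L$ is admissible in the definition of $\tilde\theta$. Also $\|S_\theta-S_{\theta^L}\|_F\lesssim\kappa^{-d/2}$.

Let $\Xi^*$ be the supremum of $|\langle D_\vartheta v,\Xi\rangle|$ over admissible $\vartheta$ and over $v\in\mathcal V_L$ with $\|\nabla v\|_2\le1$. By Claim 1 and (14), $\mathbb E\Xi^*\lesssim L^{O(1)}\kappa^{d/2}$.

Put $X=\|S_{\tilde\theta}-S_{\theta^L}\|_F$. Comparing the criterion at $\tilde\theta$ and at $\theta^L$ gives
$$X^2\le2X\|S_\theta-S_{\theta^L}\|_F+2\Xi^*\|\nabla(\tilde\theta-\theta^L)\|_2.$$
By Claim 9(b) and (4), $\|\tilde\theta-\theta\|_{C^r}=O_P(L^{O(1)}\kappa^{-d/2})$. So with probability tending to one, $\tilde\theta$ lies in
$$\mathcal U=\{\vartheta\in\mathcal V:\|\vartheta-\theta\|_{C^r}\le\kappa^{-d/3}\}.$$

*The recentered step.* For $\vartheta\in\mathcal U$ we have $cI\preceq\Omega_\vartheta\preceq LI$. Define $\mathcal I^\Omega_\vartheta$ like $\mathcal I_\vartheta$, with $\Omega_\vartheta$ in place of $S_\vartheta^{-1}$. By Claim 9(b), $\mathcal I^\Omega_\vartheta(v,v)\gtrsim\kappa^d\|\nabla v\|_2^2$ on $\mathcal V_L$.

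Let $g_\vartheta\in\mathcal V_L$ represent $\psi$ in this inner product, and put $H_\vartheta=\Omega_\vartheta(D_\vartheta g_\vartheta)\Omega_\vartheta$. Then $\|\nabla g_\vartheta\|_2\lesssim\kappa^{-d}$, and $\langle H_\vartheta,D_\vartheta v\rangle=\psi(v)$ on $\mathcal V_L$.

By Claim 1, the maps $\Omega_\vartheta$, $\kappa^{-d/2}D_\vartheta$ and $\kappa^{-d}\mathcal I^\Omega_\vartheta$ are bounded and Lipschitz on $(\mathcal U,\|\cdot\|_{C^r})$, with constants $L^{O(1)}$. Here $\Omega_\vartheta$ carries the operator norm, $\mathcal V_L$ carries $\|\nabla\cdot\|_2$, and $D_\vartheta v$ carries the Frobenius norm. Since $\kappa^{-d}\mathcal I^\Omega_\vartheta$ is bounded below, the same holds for $\kappa^dg_\vartheta$, and then for $\kappa^{d/2}H_\vartheta$ in Frobenius norm.

The normal equations give
$$\begin{aligned}\psi(\check\theta)-\psi(\theta)={}&\langle H_\theta,\Xi\rangle+\langle H_{\tilde\theta}-H_\theta,\Xi\rangle+\langle H_{\tilde\theta},S_\theta-S_{\theta^L}\rangle\\&+\big\langle H_{\tilde\theta},S_{\theta^L}-S_{\tilde\theta}-D_{\tilde\theta}(\theta^L-\tilde\theta)\big\rangle.\end{aligned}$$
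By (14) on $\mathcal U\cap\mathcal V_L$, the second term is $O_P(L^{O(1)}\kappa^{-5d/6})$. The third is $O(L^{O(1)}\kappa^{-d})$. By Claim 1 with $j=2$, the fourth is $O(L^{O(1)}\kappa^{-2d/3})$. For small $\delta$ all three are $o_P(\kappa^{-d/2})$.

Since $\Omega_\theta^{1/2}S_\theta\Omega_\theta^{1/2}\preceq I$, the first term has variance at most $2\mathcal I^\Omega_\theta(g_\theta,g_\theta)=2\psi(g_\theta)\lesssim\kappa^{-d}$. This proves the rate.

Now let $S_\theta\succeq c_0I$. Then $(1+(c_0L)^{-1})^{-1}S_\theta^{-1}\preceq\Omega_\theta\preceq S_\theta^{-1}$, so the variance of the first term is $(1+O(1/L))V_N(\theta)$. Testing one fixed direction $v$ shows that $V_N(\theta)\gtrsim\kappa^{-d}$. Finally $\|H_\theta\|_{op}\lesssim L^{O(1)}\kappa^{-d}=o(\kappa^{-d/2})$, which gives normality. ∎

### A.6 Proof of Claim 5

(i) Here $\Lambda_2$ is bounded. By Claim 1 and (13), there is an arbitrarily small trigonometric polynomial $v\in\mathcal V$ with $\psi(v)\ne0$ and $\|S_v-I\|_F\le1/2$ for all large $N$. The Kullback–Leibler divergence between the laws at $v$ and at $0$ is then at most $1/8$. By Pinsker's inequality they cannot be consistently distinguished.

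(ii) Fix $\epsilon'>0$. We first find a fixed $L_1$ and directions $v_N\in\mathcal V_{L_1}$ such that
$$\mathcal I_\theta(v_N,v_N)=2,\qquad\psi(v_N)^2\ge(1-\epsilon')V,\qquad\|v_N\|_{C^s}=O(\Lambda_2^{-1/2}).$$

*The case $\alpha>0$.* By Claim 1, (13) and regularity, both $(D_\theta-D_0)g$ and $(S_\theta^{-1/2}-I)D_0g$ have Frobenius norm $O(\Lambda_4^{1/2}/\Lambda_2)$. Hence $\mathcal I_\theta(g,g)=(1+o(1))\|D_0g\|_F^2$, and a multiple of $g$ works.

*The case $\alpha=0$.* By Claim 9, $\mathcal I_\theta(v,v)\asymp\kappa^d\|\nabla v\|_2^2$ on $\mathcal V_L$. For $\theta'$ near $\theta$, Claims 1 and 9(c) give
$$|(\mathcal I_\theta-\mathcal I_{\theta'})(v,v')|\lesssim\kappa^d\|\theta-\theta'\|_{C^r}\|\nabla v\|_2\|\nabla v'\|_2.\tag{15}$$
Let $w\in\mathcal V_L$ represent $\psi$ for $\mathcal I_\theta$. Then $V=2\mathcal I_\theta(w,w)$ and $\|\nabla w\|_2\asymp\kappa^{-d}$.

Let $\tau$ be translation by one grid step along a coordinate axis. Translation invariance gives $\mathcal I_{\tau\theta}(\tau w,v)=\psi(\tau^{-1}v)$, so
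$$\mathcal I_\theta(\tau w-w,v)=(\mathcal I_\theta-\mathcal I_{\tau\theta})(\tau w,v)+\psi(\tau^{-1}v-v)=O(N^{-1}\|\nabla v\|_2).$$
Taking $v=\tau w-w$ yields $\|\nabla(\tau w-w)\|_2\lesssim\kappa^{-d}/N$. Since $|e^{2\pi i\ell_j/N}-1|\gtrsim|\ell_j|/N$ for $|\ell|\le L$, we get $\|\nabla^2w\|_2\lesssim\kappa^{-d}$.

Truncating $w$ at frequency $L_1\ge L_0$ therefore leaves $\psi(w)$ unchanged and multiplies $\mathcal I_\theta(w,w)$ by $1+O(1/L_1)$. For large $L_1$, a multiple of this truncation works.

*Local asymptotic normality.* For fixed real $t$, put
$$X=S_\theta^{-1/2}S_{\theta+tv_N}S_\theta^{-1/2}-I,\qquad X_1=S_\theta^{-1/2}(D_\theta v_N)S_\theta^{-1/2}.$$
Then $\|X_1\|_F^2=2$. By Claim 1, $\|X_1\|_{op}\to0$ and $\|X-tX_1\|_F\lesssim\Lambda_4^{1/2}/\Lambda_2\to0$. Under $\theta$ the vector $U=S_\theta^{-1/2}Y$ is standard Gaussian, and the log likelihood ratio is
$$\tfrac12U^TX(I+X)^{-1}U-\tfrac12\log\det(I+X)=t\Delta_N-\tfrac12t^2+o_P(1).$$
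Here $\Delta_N=\frac12(U^TX_1U-\operatorname{tr}X_1)\Rightarrow\mathcal N(0,1)$.

The Hájek–Le Cam theorem [16, Theorem 3.11.5] states that, under this expansion, any estimates $\hat t_N$ satisfy
$$\sup_{t_1<\infty}\ \liminf_N\ \sup_{|t|\le t_1}\mathbb E_t\mathcal L(|\hat t_N-t|)\ge\mathbb E\mathcal L(|\mathcal N(0,1)|).$$
Apply it to $\hat t_N=(T-\psi(\theta))/\psi(v_N)$, with the loss $\mathcal L(\sqrt{1-\epsilon'}\,\cdot)$. For bounded $t$, the fields $\theta+tv_N$ eventually lie within $\epsilon$ of $\theta$ in $C^s$. Letting $\epsilon'\to0$ proves the claim. ∎
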